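# The sharp threshold for relaxing the endpoint condition in split generalized equilibrium, monotone inclusion and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for common solutions of split generalized equilibrium, monotone inclusion and multivalued fixed point problems usually require the endpoint condition $S_ip=\{p\}$. We determine how far this condition can be relaxed when an $\varepsilon$-solution is sought with a number of evaluations independent of the dimension. Consider arbitrary finite families of $k$-strictly pseudo-contractive mappings whose values have at most $\ell$ points, or are polytopes with at most $\ell$ vertices. Suppose that a solution $p$ lies within $R$ of the initial point and that every $S_ip$ lies within $\Delta$ of $p$. For large $R/\varepsilon$, the threshold is
$$\Delta=\frac{\ell}{\ell-1}\cdot\frac{(1-k)\varepsilon^2}{2R}.$$
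A fixed factor below it, a shrinking projection method needs $O(R^2/\varepsilon^2)$ evaluations. At the threshold, polynomially many suffice. A fixed factor above it, the optimal number is $\ell^{\Theta(R^2/\varepsilon^2)}$, even for randomized algorithms. For polynomially large $\ell$ and a larger constant in $\Delta$, one nonexpansive mapping and one linear equation already produce this exponential cost.

**Mathematics Subject Classification (2010):** 47J25, 47H04, 65K15, 68Q17.

**Keywords:** Endpoint condition, Multivalued mappings, Strict pseudocontractions, Split generalized equilibrium problem, Monotone inclusion problem, Oracle complexity.

## 1. Introduction

Let $C$ and $Q$ be nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$, and let $A:H_1\to H_2$ be bounded and linear. Given bifunctions $F_1,\phi_1$ on $C$ and $F_2,\phi_2$ on $Q$, the *split generalized equilibrium problem* asks for $p\in C$ with $Ap\in Q$ and
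$$(F_1+\phi_1)(p,x)\ge0\quad\forall x\in C,\qquad (F_2+\phi_2)(Ap,y)\ge0\quad\forall y\in Q.\tag{1.1}$$
For a Lipschitz monotone operator $B$ and a maximal monotone operator $D$ on $H_1$, the *monotone inclusion problem* is
$$0\in(B+D)p.\tag{1.2}$$
For multivalued mappings $S_1,\dots,S_m$ on $C$, the *common fixed point problem* is
$$p\in S_ip,\qquad i=1,\dots,m.\tag{1.3}$$
We write $\Gamma$ for the set of common solutions of (1.1)–(1.3).

The shrinking projection method is due to Takahashi, Takeuchi and Kubota [10]. Phuengrattana and Lerkchaiyaphum [7] and Olona et al. [5] applied it to (1.1) and (1.3) for nonexpansive multivalued mappings. Owolabi, Alakoya and Mewomo [6] added (1.2) and proved strong convergence for the strict pseudocontractions of Chidume et al. [2]. Their theorem assumes the *endpoint condition*: $S_ip=\{p\}$ at common fixed points.

Shahzad and Zegeye [9] avoid this condition by placing assumptions on the best approximation mapping $x\mapsto P_{Sx}x$, which satisfies it automatically. Hussain, Amini-Harandi and Cho [3] study the existence of approximate endpoints of contractive mappings. Vlatakis-Gkaragkounis and Xiong [12] study the complexity of fixed points of set-valued contractions through polynomial-time reductions. To our knowledge, it has not been determined how large a violation of the endpoint condition an efficient method for (1.1)–(1.3) can tolerate.

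We measure the violation by the *endpoint defect*
$$\max_i\ \sup_{u\in S_ip}\|u-p\|.$$
Let $\mathcal N$ be the number of evaluations needed to make all residuals at most $\varepsilon$, given that some $p\in\Gamma$ within $R$ of the initial point has defect at most $\Delta$. The worst case is taken over all dimensions and all finite families of $k$-strict pseudocontractions whose values have convex hulls with at most $\ell$ vertices. The choice $\ell=\infty$ allows arbitrary closed bounded values. Precise definitions are in Section 2. Put
$$\omega=1-\frac1\ell\quad(\omega=1\text{ if }\ell=\infty),\qquad \Delta_\ell=\frac{(1-k)\varepsilon^2}{2\omega R}.\tag{1.4}$$

**Theorem 1.1.** *Let $k\in[0,1)$ and $\kappa\ge0$. There are $c_0,c_1,c_2>0$, depending only on $k$ and $\kappa$, such that the following hold for $2\le\ell\le\infty$, $R\ge c_0\varepsilon$ and $\Delta=\kappa\Delta_\ell$.*

(i) *If $\kappa<1$, then $\mathcal N\le c_2R^2/\varepsilon^2$.*

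(ii) *If $\kappa=1$ and $\ell<\infty$, then $\mathcal N\le\ell^{c_2}R^6/\varepsilon^6$.*

(iii) *If $\kappa>1$ and $\ell<\infty$, then $\ell^{c_1R^2/\varepsilon^2}\le\mathcal N\le\ell^{c_2R^2/\varepsilon^2}$.*

(iv) *If $\kappa>1$ and $\ell=\infty$, then $\mathcal N=\infty$.*

*The upper bounds are deterministic, and the lower bounds hold for randomized algorithms.*

The main work is the lower bound with the exact constant. Its last step hides one of exponentially many points in a convex constraint. That device is familiar from oracle lower bounds for mixed-integer convex optimization; see Basu et al. [1], and Nemirovski and Yudin [4] for the general framework. The new ingredient is a family of strict pseudocontractions with exponentially many common fixed points, each with defect barely above $\Delta_\ell$. For approximately convex optimization, an analogous, dimension-dependent tolerance question was studied by Risteski and Li [8].

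Section 2 fixes the model and Section 3 describes the method behind the upper bounds. Theorem 1.1 is proved in Section 4. Section 5 gives two applications, Section 6 treats a single mapping, and Section 7 concludes.

## 2. Preliminaries

Let $CB(C)$ be the family of nonempty closed bounded subsets of $C$, with Hausdorff metric $\mathcal H$. We write $t_+=\max\{t,0\}$. A mapping $T$ is *firmly nonexpansive* if
$$\|Tx-Ty\|^2+\|(x-Tx)-(y-Ty)\|^2\le\|x-y\|^2.\tag{2.1}$$
In that case $\langle Tx-x,p-x\rangle\ge\|Tx-x\|^2$ whenever $Tp=p$. The projection $P_K$ onto a nonempty closed convex set $K$ is firmly nonexpansive. In particular,
$$\|x-P_Kx\|^2+\|P_Kx-z\|^2\le\|x-z\|^2\qquad\forall z\in K.\tag{2.2}$$

**Definition 2.1.** [2, 6] A mapping $S:C\to CB(C)$ is *$k$-strictly pseudo-contractive*, where $0\le k<1$, if
$$\mathcal H(Sx,Sy)^2\le\|x-y\|^2+k\|(x-u)-(y-v)\|^2\tag{2.3}$$
for all $x,y\in C$, $u\in Sx$ and $v\in Sy$. For $k=0$ it is called *nonexpansive*.

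For $r>0$, the resolvent $T^1_rx$ is the point $z\in C$ such that
$$(F_1+\phi_1)(z,y)+\tfrac1r\langle y-z,z-x\rangle\ge0\qquad\forall y\in C.$$
The resolvent $T^2_r$ is defined in the same way from $F_2,\phi_2,Q$, and $J_r=(I+rD)^{-1}$.

**Assumption 2.2.** An instance with parameters $k,\ell,R,\Delta$ satisfies the following.

(A1) The mappings $T_r^1,T_r^2$ are everywhere defined, single-valued and firmly nonexpansive, and their fixed points are the solutions of the respective equilibrium problems. Moreover $\|A\|\le1$, $B$ is monotone and $1$-Lipschitz, and $D$ is maximal monotone.

(A2) Each $S_i:C\to CB(C)$ is $k$-strictly pseudo-contractive. If $\ell<\infty$, each $S_ix$ is compact and its convex hull is a polytope with at most $\ell$ vertices.

(A3) A point $x_0\in C$ is given, and some $p\in\Gamma$ satisfies $\|p-x_0\|\le R$ and $\mathcal H(S_ip,\{p\})\le\Delta$ for all $i$.

The resolvent properties in (A1) are those recorded in [6, Lemma 2.6]. The bounds on $A$ and $B$ are normalizations.

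**Definition 2.3.** A point $x\in C$ is an *$\varepsilon$-solution* if each of the residuals
$$\|T_1^1x-x\|,\quad\|(T_1^2-I)Ax\|,\quad\|J_{1/2}(x-\tfrac12Bx)-x\|,\quad\max_i d(x,S_ix)\tag{2.4}$$
is at most $\varepsilon$.

An algorithm knows $C,Q,x_0$ and the parameters. An *evaluation* is one call, at an adaptively chosen point, to one of
$$T_r^1,\quad T_r^2,\quad A,\quad A^*,\quad B,\quad J_r,\quad x\mapsto(S_1x,\dots,S_mx),$$
with any $r>0$. The last call returns the entire sets. All other computation is free.

We let $\mathcal N$ be the least $N$ for which some, possibly randomized, algorithm uses at most $N$ evaluations and returns an $\varepsilon$-solution with probability at least $1/2$ on every instance satisfying Assumption 2.2. If there is no such $N$, then $\mathcal N=\infty$.

## 3. Proposed Method

The method has an *averaging* mode and, for $\ell<\infty$, a *branching* mode.

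**Algorithm 3.1.**

**Initialization:** Choose a mode and $\lambda>0$. Start a queue with the pair $(C_0,x_0)$, where $C_0=C$.

**Iterative Step:** Remove the oldest pair $(C_n,x_n)$ from the queue and write $x=x_n$.

**Step 1:** Put $v=J_{1/2}(x-\frac12Bx)$. If one of the first three residuals in (2.4) exceeds $\varepsilon$, let $G$ consist of the corresponding one of the vectors
$$T_1^1x-x,\qquad A^*(T_1^2-I)Ax,\qquad v-x+\tfrac12(Bx-Bv),$$
and go to Step 3.

**Step 2:** If $\ell<\infty$, return $x$ when $d(x,S_ix)\le\varepsilon$ for all $i$. Otherwise choose a violating index $i$, let $u_1,\dots,u_{\ell'}$ be the vertices of $\operatorname{conv}S_ix$, and put
$$G=\Big\{\frac1{\ell'}\sum_ju_j-x\Big\}\ \text{ (averaging)},\qquad G=\{u_j-x:j\le\ell'\}\ \text{ (branching)}.$$
If $\ell=\infty$, select any $u_i\in S_ix$ for each $i$. Return $x$ when $\|u_i-x\|\le\varepsilon$ for all $i$. Otherwise put $G=\{u_i-x\}$ for one violating index.

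**Step 3:** For each nonzero $g\in G$, form
$$C_{n+1}=\{z\in C_n:\langle g,z-x_n\rangle\ge\lambda\|g\|\}.$$
If this set is nonempty, append $(C_{n+1},P_{C_{n+1}}x_0)$ to the queue.

**Remark 3.2.** Each iteration uses at most eight evaluations, and any returned point is an $\varepsilon$-solution. The averaging mode generates a single sequence, as in [10]. The third vector in Step 1 is Tseng's forward-backward-forward direction [11].

## 4. Complexity Analysis

### 4.1. Upper bounds

In this subsection $\varepsilon\le R$, $\Delta=\kappa\Delta_\ell$, and $p$ is as in (A3). Put
$$\delta=\frac{(1-k)\varepsilon}{2\kappa+4},\qquad\eta=1-\kappa\Big(1+\frac{\varepsilon^2}{R^2}\Big).$$
The *depth* of a vector $g\ne0$ at $x$ is $\langle g,p-x\rangle/\|g\|$.

**Lemma 4.1.** *Suppose that $\|x-p\|\le R$ and that Algorithm 3.1 does not stop at $x$.*

(a) *In branching mode, some $g\in G$ has depth at least $\delta$.*

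(b) *In averaging mode with $\eta>0$, the vector in $G$ is nonzero and has depth at least $\eta\delta$.*

*Proof.* Suppose first that $G$ comes from Step 1. By firm nonexpansiveness and $\|A\|\le1$, the first two vectors are nonzero and have depth at least $\varepsilon$ when selected. The third satisfies $-2g\in(B+D)v$, so $\langle g,p-v\rangle\ge0$ by monotonicity. Therefore
$$\langle g,p-x\rangle\ge\langle g,v-x\rangle\ge\tfrac12\|v-x\|^2,\qquad\|g\|\le\tfrac32\|v-x\|.$$
Its depth is at least $\varepsilon/3\ge\delta$.

Now let $G$ come from Step 2 with $\ell<\infty$. Write $S=S_i$, $d=d(x,Sx)>\varepsilon$ and $\alpha(g)=2\langle g,p-x\rangle$. Taking $y=v=p$ in (2.3) gives
$$\mathcal H(Sx,Sp)^2\le\|x-p\|^2+kd^2.$$
Every $u\in Sx$ satisfies $\|u-p\|\le\mathcal H(Sx,Sp)+\Delta$. Squaring, we obtain for $g=u-x$
$$\alpha(g)\ge\|g\|^2-kd^2-\beta,\qquad\beta:=2\Delta\sqrt{R^2+d^2}+\Delta^2.\tag{4.1}$$
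By convexity, (4.1) holds for all $u\in\operatorname{conv}Sx$.

Since $\Delta\le\kappa\varepsilon^2/R$ and $\varepsilon\le\min\{d,R\}$, we have $\beta\le(4\kappa+\kappa^2)d^2$. If $\alpha(g)\ge\theta d^2$ for some $\theta\in(0,1]$, then (4.1) gives $\|g\|^2\le(\kappa+2)^2\alpha(g)/\theta$. Hence
$$\alpha(g)\ge\theta d^2\quad\Longrightarrow\quad g\text{ has depth at least }\frac{\theta d}{2\kappa+4}.\tag{4.2}$$

As $p\in Sp$, some $u\in Sx$ satisfies $\|u-p\|\le\mathcal H(Sx,Sp)$. For this point,
$$\alpha(u-x)\ge\|u-x\|^2-kd^2\ge(1-k)d^2.$$
Since $\alpha$ is linear, some vertex also satisfies $\alpha(u_j-x)\ge(1-k)d^2$. Now (4.2) proves (a).

All vertices belong to $Sx$, so (4.1) gives $\alpha(u_j-x)\ge(1-k)d^2-\beta$ for the remaining ones. The averaged vector thus satisfies
$$\alpha(g)\ge(1-k)d^2-\omega\beta.\tag{4.3}$$
If $\ell=\infty$, put $d=\|u_i-x\|$ instead. Then (4.1) and (4.2) still hold, and (4.3) follows from (4.1) because $\omega=1$.

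Finally, $\eta>0$ implies $\kappa<1$, and so
$$\omega\beta\le\kappa(1-k)\varepsilon^2\Big(1+\frac{d^2}{2R^2}+\frac{\varepsilon^2}{2R^2}\Big)\le(1-\eta)(1-k)d^2.$$
Thus (4.2), with $\theta=\eta(1-k)$, proves (b). □

**Theorem 4.2.** *Let Assumption 2.2 hold with $\Delta=\kappa\Delta_\ell$, and let $\varepsilon\le R$.*

(a) *If $\eta>0$, the averaging mode with $\lambda=\eta\delta$ returns a point within $1+R^2/(\eta\delta)^2$ iterations.*

(b) *If $\ell<\infty$, the branching mode with $\lambda=\delta$ returns a point within $2\ell^{R^2/\delta^2}$ iterations.*

(c) *If $\ell<\infty$, $\kappa=1$ and $R\ge3\varepsilon$, an $\varepsilon$-solution can be found with $O_k(\ell^{n_0}R^6/\varepsilon^6)$ evaluations, where $n_0=\lceil144/(1-k)^2\rceil$.*

*Proof.* If $p\in C_n$, then $\|x_n-p\|\le R$ by (2.2). By Lemma 4.1, either the algorithm stops at $x_n$ or some successor $C_{n+1}$ contains $p$. Along this chain, (2.2) and the definition of $C_{n+1}$ give
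$$\|x_{n+1}-x_0\|^2\ge\|x_n-x_0\|^2+\lambda^2.$$
Another application of (2.2) yields
$$\|x_n-p\|^2\le R^2-n\lambda^2.\tag{4.4}$$
Hence $n\le R^2/\lambda^2$. A pair has at most one successor in averaging mode and at most $\ell$ in branching mode. This proves (a) and (b).

For (c), run the branching mode to level $n_0$. If it has not stopped, (4.4) shows that one of the at most $\ell^{n_0}$ points on that level lies within $R'=\sqrt{R^2-4\varepsilon^2}\ge\varepsilon$ of $p$. With that point as initial point and $R'$ as radius, the defect parameter becomes $\kappa'=R'/R$. Writing $u=\varepsilon^2/R^2\le1/9$, we have
$$\eta'=1-\frac{1-3u}{\sqrt{1-4u}}\ge\frac u2.$$
From every point on level $n_0$, restart in averaging mode with these parameters, allowing the $O_k(R^6/\varepsilon^6)$ iterations given by (a). At least one run returns a point. □

### 4.2. A family with exponentially many almost-endpoints

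Let $2\le\ell<\infty$, $0<t\le1/10$, $h>0$ and $m\ge2$. Put
$$a^2=\frac{\omega R^2}m,\qquad\rho^2=R^2\Big(1-\frac1m\Big),\qquad c=\frac{(1+3t)(1-k)h^2}2,\tag{4.5}$$
and assume that $c\le ta^2$. Note that $\rho\ge a$.

Let $W\subset\mathbb R^\ell$ be the subspace of vectors with coordinate sum zero. Let $v_j\in W$ have $j$-th coordinate $1$ and all other coordinates $-1/(\ell-1)$. Then
$$\|v_j\|^2=1/\omega,\qquad w_j=\omega\langle w,v_j\rangle\le\sqrt\omega\,\|w\|\quad\forall w\in W.\tag{4.6}$$
Let $K$ be the closed ball of radius $R$ about $0$ in $W^m$. For $\sigma\in\{1,\dots,\ell\}^m$, put
$$q_\sigma=(av_{\sigma_1},\dots,av_{\sigma_m}),\qquad\text{so that }\|q_\sigma\|=R.$$
For $y=(y_1,\dots,y_m)\in(\mathbb R^\ell)^m$, let $y_{-i}$ be $y$ with its $i$-th block removed. Define
$$\nu_i(y)=\max\Big\{\frac{y_{i1}}a,\dots,\frac{y_{i\ell}}a,\frac{\|y_{-i}\|}\rho\Big\}\ge0.$$
Then $\nu_i(q_\sigma)=1$.

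Fix $i$ and $j$. Write $y=(s,z)$, where $s=y_{ij}$ and $z$ comprises all other coordinates. Let $\mu(z)$ be the maximum above with the term $s/a$ omitted. Let $(z',\nu')$ be the solution of
$$\text{minimize }\ \|z'-z\|^2+c\,(\nu'-s/a)^2\quad\text{subject to }\ \mu(z')\le\nu'.\tag{4.7}$$
Finally, put
$$s'=s+\frac ca(1-\nu'),\qquad U_{ij}y=P_K(s',z').$$

The next lemma shows that the $\ell$ mappings $U_{ij}$ contract by a common amount, and that all of them almost fix every $q_\sigma$.

**Lemma 4.3.** *For all $y,\bar y\in K$,*
$$\|U_{ij}y-U_{ij}\bar y\|^2+(1-k)h^2\big(\nu_i(y)-\nu_i(\bar y)\big)^2\le\|y-\bar y\|^2.\tag{4.8}$$
*Moreover, $U_{ij}q_\sigma=q_\sigma$ if $j=\sigma_i$, and $\|U_{ij}q_\sigma-q_\sigma\|\le c/(\omega\rho)$ for all $j$.*

*Proof.* Let $[\,\cdot\,]$ denote the difference between the values of a quantity at $y$ and at $\bar y$. Problem (4.7) projects $(z,s/a)$ onto a closed convex set in the norm $(\|z\|^2+c\nu^2)^{1/2}$. Expanding (2.1) in this norm gives
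$$\|[z']\|^2+\|[z-z']\|^2+2c[\nu']^2-\frac{2c}a[s][\nu']\le\|[z]\|^2.$$
The definition of $s'$ gives
$$[s']^2=[s]^2-\frac{2c}a[s][\nu']+\frac{c^2}{a^2}[\nu']^2.$$
We eliminate the mixed term and use $c\le ta^2$ and the nonexpansiveness of $P_K$. This yields
$$\|[U_{ij}y]\|^2+(2-t)c[\nu']^2+\|[z-z']\|^2\le\|[y]\|^2.\tag{4.9}$$

We next replace $\nu'$, which depends on $j$, by $\nu_i$. We have
$$s/a\le\nu'\le\nu_i(y).$$
Indeed, a smaller $\nu'$ could be raised to $s/a$, and a larger one would be worse in (4.7) than the feasible pair $(z,\nu_i(y))$.

Given $\nu'\ge0$, the optimal $z'$ truncates the coordinates $y_{ij'}$, $j'\ne j$, from above at $a\nu'$. It also projects $y_{-i}$ onto the ball of radius $\rho\nu'$. Consider the norm
$$|z|_*=\max\Big\{\max_{j'\ne j}\frac{|y_{ij'}|}a,\frac{\|y_{-i}\|}\rho\Big\}\le\frac{\|z\|}a.$$
The description of $z'$ shows that $|z-z'|_*=(\mu(z)-\nu')_+$. Consequently,
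$$\nu_i(y)=\max\{\nu',\mu(z)\}=\nu'+|z-z'|_*.$$
It follows that $|[\nu_i]|\le|[\nu']|+\|[z-z']\|/a$. By the Cauchy–Schwarz inequality,
$$[\nu_i]^2\le\Big(\frac1{(2-t)c}+\frac1{a^2}\Big)\Big((2-t)c[\nu']^2+\|[z-z']\|^2\Big).$$
The first factor is at most $(1+3t)/(2c)=1/((1-k)h^2)$. Together with (4.9), this proves (4.8).

Now let $y=q_\sigma$. If $j=\sigma_i$, then $\nu'=1$ and $(s',z')=(s,z)$.

If $j\ne\sigma_i$, then $1-s/a=1/\omega$. Write $\nu'=1-\zeta$ with $0\le\zeta\le1$. Only $y_{i\sigma_i}$ and $y_{-i}$ are truncated, so $\zeta$ minimizes $(a^2+\rho^2)\zeta^2+c(1/\omega-\zeta)^2$ on $[0,1]$. Hence
$$\zeta\le\frac{c}{\omega(a^2+\rho^2+c)}.$$
Since $c\le a^2$, we obtain
$$\|(s',z')-q_\sigma\|^2=\zeta^2\Big(a^2+\rho^2+\frac{c^2}{a^2}\Big)\le\frac{c^2}{\omega^2\rho^2}.$$
Applying $P_K$ does not increase this distance. □

Let $H_1=W^m\times\mathbb R^m$, $C=K\times[0,h]^m$ and $p_\sigma=(q_\sigma,0)$. For $x=(y,\xi)\in C$, let $\xi^{(i)}$ be $\xi$ with its $i$-th coordinate replaced by
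$$f_i(x)=\Big(h(1-\nu_i(y))-\frac k{1-k}\xi_i\Big)_+\in[0,h].$$
Define
$$S_ix=\{(U_{ij}y,\xi^{(i)}):j=1,\dots,\ell\}\subset C.\tag{4.10}$$

**Lemma 4.4.** *Each $S_i$ is $k$-strictly pseudo-contractive. Every $p_\sigma$ is a common fixed point with endpoint defect at most $c/(\omega\rho)$.*

*Proof.* The second assertion follows from Lemma 4.3 and $f_i(p_\sigma)=0$.

For the first, let brackets denote differences between $x,\bar x\in C$, and put $X=[\xi_i]$. The function
$$\psi(r)=r^2-X^2-k(X-r)^2=(1-k)\Big(r+\frac{kX}{1-k}\Big)^2-\frac{X^2}{1-k}$$
is convex. It is at most $(1-k)h^2[\nu_i]^2$ both at $r=0$ and at $r=-h[\nu_i]-kX/(1-k)$. The number $[f_i]$ lies between these two values of $r$, so $\psi([f_i])\le(1-k)h^2[\nu_i]^2$.

Matching the points of $S_ix$ and $S_i\bar x$ that have the same index $j$, and using (4.8), we get
$$\begin{aligned}\mathcal H(S_ix,S_i\bar x)^2&\le\|[x]\|^2-(1-k)h^2[\nu_i]^2+[f_i]^2-X^2\\&\le\|[x]\|^2+k(X-[f_i])^2.\end{aligned}$$
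For *all* $u\in S_ix$ and $\bar u\in S_i\bar x$, the number $X-[f_i]$ is a coordinate of $(x-u)-(\bar x-\bar u)$. Hence (2.3) holds. □

**Lemma 4.5.** *If $\sigma$ is uniformly distributed and $e\in W^m$ is a unit vector, then*
$$\Pr\{\langle e,q_\sigma\rangle>tR\}\le\ell^{-t^2m/8}.$$

*Proof.* Let $X$ have mean zero, variance $1/(\ell-1)$ and $|X|\le1$. We claim that
$$\mathbb E\exp(\theta X)\le\exp(2\theta^2/\ln\ell)\qquad\forall\theta\ge0.$$
For $\theta\ge\frac12\ln\ell$, this follows from $X\le1$. For smaller $\theta$, Taylor's formula gives
$$\mathbb E\exp(\theta X)\le1+\frac{\theta^2\sqrt\ell}{2(\ell-1)}\le1+\frac{\theta^2}{\sqrt\ell}\le1+\frac{2\theta^2}{\ln\ell}.$$

Now $\langle e,q_\sigma\rangle=Rm^{-1/2}\sum_iX_i$, where $X_i=\sqrt\omega\langle e_i,v_{\sigma_i}\rangle$. These variables are independent. By (4.6), they have mean zero, variance $\|e_i\|^2/(\ell-1)$ and $|X_i|\le\|e_i\|$. Markov's inequality bounds the probability in question by
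$$\exp\big(-\theta t\sqrt m+2\theta^2/\ln\ell\big).$$
Take $\theta=t\sqrt m\,(\ln\ell)/4$. □

### 4.3. The lower bound

**Theorem 4.6.** *Let $k\in[0,1)$ and $\kappa>1$. There are $c_0,c_1>0$, depending only on $k$ and $\kappa$, such that*
$$\mathcal N\ge\ell^{c_1R^2/\varepsilon^2}$$
*whenever $2\le\ell<\infty$, $R\ge c_0\varepsilon$ and $\Delta=\kappa\Delta_\ell$. The bound already holds for $m=O_{k,\kappa}(R^2/\varepsilon^2)$ mappings with at most $\ell$ values each, in dimension $\ell m$, with all data except $B$ known to the algorithm.*

*Proof.* The proof has three steps.

**Step 1: The instances.** Choose $t\in(0,1/10]$ such that
$$\frac{(1+3t)(1+t)^2}{(1-3t)^2\sqrt{1-t}}\le\kappa.$$
Put $h=(1+t)\varepsilon/(1-3t)$, define $c$ by (4.5), and let $m=\lfloor tR^2/(2c)\rfloor$. Since $\omega\ge1/2$, we have $c\le ta^2$. The number $m$ does not depend on $\ell$ and has order $R^2/\varepsilon^2$. For large $c_0$,
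$$2\varepsilon\le tR,\qquad m>\frac9{(1-k)^2t^2}.\tag{4.11}$$
In particular $1/m\le t$, and the choice of $t$ gives $c/(\omega\rho)\le\kappa\Delta_\ell$.

Take the mappings (4.10) and $x_0=0$. Let $H_2=\mathbb R$ and $Q=\{0\}$, and let $A$, $D$ and all four bifunctions be zero. Put
$$Z=\{(y,0)\in H_1:\|y\|\le tR\},\qquad M_\sigma=\operatorname{conv}(Z\cup\{p_\sigma\}),\qquad B_\sigma=I-P_{M_\sigma}.$$
The operator $B_\sigma$ is monotone and $1$-Lipschitz, and it vanishes at $p_\sigma$. By Lemma 4.4, Assumption 2.2 holds with $B=B_\sigma$ and $p=p_\sigma$. The third residual in (2.4) equals $d(x,M_\sigma)/2$.

**Step 2: No point within $2\varepsilon$ of $Z$ is an $\varepsilon$-solution.** Let $x=(y,\xi)\in C$ with $d(x,Z)\le2\varepsilon$. Then $\|y\|\le2tR$ and $\|\xi\|\le2\varepsilon$. Hence some index $i$ satisfies
$$\frac{\|y_i\|^2}{4t^2R^2}+\frac{\xi_i^2}{4\varepsilon^2}\le\frac2m.$$
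By (4.6), $y_{ij}\le3ta$ for all $j$. Also $\|y_{-i}\|\le2tR\le3t\rho$. Thus $\nu_i(y)\le3t$, while $\xi_i\le3\varepsilon/\sqrt m$. By (4.11),
$$d(x,S_ix)\ge f_i(x)-\xi_i\ge h(1-3t)-\frac{3\varepsilon}{(1-k)\sqrt m}>\varepsilon.$$

**Step 3: Evaluations rarely reveal $\sigma$.** Say that $x=(y,\xi)\in H_1$ *reveals* $\sigma$ if $P_{M_\sigma}x\ne P_Zx$. By the variational characterization of projections, this is equivalent to
$$\langle x-P_Zx,p_\sigma-P_Zx\rangle>0.$$
That inequality requires $\|y\|>tR$ and $\langle y/\|y\|,q_\sigma\rangle>tR$. By Lemma 4.5, a fixed point $x$ reveals a uniform $\sigma$ with probability at most $\ell^{-t^2m/8}$.

Consider an algorithm with a budget of $N$ evaluations, and fix its random choices. Run it with $I-P_Z$ in place of $B$. Its queries to $B$ and its output form at most $N+1$ points, none of which depends on $\sigma$.

If none of these points reveals $\sigma$, the run on $B_\sigma$ is identical, and its output satisfies $d(x,M_\sigma)=d(x,Z)$. If this distance exceeds $2\varepsilon$, the third residual is too large. Otherwise Step 2 applies. In both cases the algorithm fails.

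Averaging over $\sigma$ and the random choices, we find an instance on which the success probability is at most $(N+1)\ell^{-t^2m/8}$. Therefore
$$\mathcal N\ge\tfrac12\ell^{t^2m/8}-1.$$
For large $c_0$, this is at least $\ell^{t^2m/16}$ for every $\ell\ge2$. □

*Proof of Theorem 1.1.* If $\kappa<1$ and $c_0$ is large, then $\eta\ge(1-\kappa)/2$. So Theorem 4.2 gives (i), (ii) and the upper bound in (iii). Theorem 4.6 gives the lower bound in (iii).

For (iv), put $\kappa'=(1+\kappa)/2$. For all large finite $\ell'$ we have $\kappa'\Delta_{\ell'}\le\kappa\Delta_\infty$. Apply Theorem 4.6 with $\kappa'$ and let $\ell'\to\infty$. □

**Remark 4.7.** These instances satisfy all the hypotheses on the data in [6, Theorem 4.4] except the endpoint condition. The bifunctions vanish on compact sets. Each $I-S_i$ is demiclosed, because $S_i$ is continuous and compact-valued in a finite-dimensional space.

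Moreover, the defect is small at *every* common fixed point. Suppose that $y=U_{ij}y$. Comparing $y$ in (4.9) with a point $q_\sigma$ having $\sigma_i=j$ gives $\nu'=1$ and $z'=z$. Then $s=a$, since otherwise a small decrease of $\nu'$ would improve (4.7) to first order.

Thus, at a common fixed point $(y,\xi)$, each block of $y$ has a coordinate equal to $a$. By (4.6) and $\|y\|\le R$, the point $y$ is one of the $q_\sigma$, and then $\xi=0$. So the common fixed points are exactly the $\ell^m$ points $p_\sigma$.

## 5. Applications

### 5.1. Convex-valued mappings

Replace $S_ix$ in (4.10) by its convex hull. This increases neither Hausdorff distances nor endpoint defects. All points of the hull still have second component $\xi^{(i)}$, so Lemma 4.4 and Step 2 above remain valid.

Hence Theorem 1.1 also holds when all values are required to be compact and convex. In particular, for families of nonexpansive segment-valued mappings, the type used in [6, Example 6.1], the threshold is $\Delta=\varepsilon^2/R$.

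### 5.2. The accuracy attainable with a given defect

Let the values be arbitrary closed bounded sets. Fix $k$ and $\gamma\in(0,1)$, let $\Delta/R>0$ be sufficiently small, and put
$$\varepsilon_*=\sqrt{\frac{2R\Delta}{1-k}}.$$
By Theorem 4.2(a), accuracy $(1+\gamma)\varepsilon_*$ is reached with $O_{k,\gamma}(R/\Delta)$ evaluations, using arbitrary selections from the sets $S_ix$.

By Theorem 1.1(iv), no dimension-independent number of evaluations guarantees accuracy $(1-\gamma)\varepsilon_*$. This covers [6, Algorithm 3.1] under every choice of inertial parameters, step sizes and selections based on the evaluations made.

## 6. An Example with One Mapping

The exponential cost does not require many mappings, provided that $\ell$ is polynomially large and we give up the sharp constant.

**Example 6.1.** *Let $R\ge60\varepsilon$, $(R/\varepsilon)^{12}\le\ell<\infty$, $\Delta=720\varepsilon^2/R$ and $n=\lfloor R^2/(216\varepsilon^2)\rfloor$. Consider instances satisfying Assumption 2.2 that consist of one known linear equation and one nonexpansive mapping with at most $\ell$ values. Finding an $\varepsilon$-solution with probability at least $1/2$ requires at least*
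$$4\varepsilon^2R^{-2}\ell^{n/2}-1$$
*evaluations in the worst case.*

*Construction.* Put $a=6\varepsilon$, $\tau=a/n$ and $b=\lceil\sqrt\ell\rceil$. Consider the words $v$ of lengths $1,\dots,n$ over $b$ letters, and call those of length $n$ *leaves*. The parent $v^-$ is $v$ without its last letter.

A point $x=(y,z,\xi)$ has a coordinate $y_v$ for each word, a coordinate $z_q$ for each leaf, and a scalar $\xi$. By convention, $y_\emptyset=2a$. Let
$$C=\{0\le y_v\le2a,\ z_q\ge0,\ \|(y,z)\|\le R\}\times[0,a].$$
Take $x_0=0$, $Ax=\xi$ and $Q=\{0\}$. Let $B$, $D$ and the bifunctions be zero.

Fix a hidden leaf $\sigma$. For each leaf $q$, define $V_qx=(y',z',\xi')$ by $z'=z$, $\xi'=\min\{a/2,(a-y_\sigma)_+\}$ and
$$y'_v=\begin{cases}\max\{\min\{y_v,\tau\},\,y_{v^-}-\tau\}&\text{if $v$ is a proper prefix of $q$},\\ \max\{0,\,y_{v^-}-\tau\}&\text{if }v=q,\\ 0&\text{if $v$ is another leaf},\\ y_v&\text{otherwise.}\end{cases}$$
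For $q\ne\sigma$, make three changes, with $s=\min\{1,(4z_\sigma/R-1)_+\}$:

- Put $y'_\sigma=as$.
- Put $z'_\sigma=z_\sigma-\Delta s$.
- At the shortest prefix $v$ of $q$ that is not a prefix of $\sigma$, replace $y_{v^-}-\tau$ by $\min\{y_{v^-}-\tau,\,2a(1-s)\}$.

Let $Sx=\{P_CV_qx:q\text{ is a leaf}\}$.

*Nonexpansiveness.* Each $V_q$ is continuous and piecewise affine on $C$. On each piece, every row of its Jacobian has at most one nonzero entry, so the columns are orthogonal. It suffices to bound their norms by $1$.

If $v$ is a proper prefix of $q$, then $y_v$ can affect only $y'_v$ when $y_v<\tau$, and only the next coordinate along $q$ when $y_v>\tau$. Every other variable except $z_\sigma$ also affects at most one output. All these slopes have modulus at most $1$.

Put $u=4\Delta/R=80a^2/R^2\le1$. The column of $z_\sigma$ either has norm $1$ or has squared norm at most
$$(1-4\Delta/R)^2+(4a/R)^2+(8a/R)^2=(1-u)^2+u\le1.$$
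Hence each $V_q$, and therefore $S$, is nonexpansive.

*Number of values.* Call a word $v$, possibly empty, *active* if $y_v>\tau$. There are at most $1+R^2/\tau^2$ active words. For $q\ne\sigma$, the point $V_qx$ depends only on the longest prefix of $q$ whose parent is active. Indeed, longer prefixes receive the values they would receive if they were not prefixes of $q$. Thus
$$|Sx|\le1+b(1+n^2R^2/a^2)\le\tfrac b2(R/\varepsilon)^6\le\ell.$$

*The solution.* Let $p$ have $y_v=2a-|v|\tau$ on the prefixes of $\sigma$, $z_\sigma=R/2$, and all other coordinates zero. Then $\|p\|^2\le4na^2+R^2/4\le R^2$, $Ap=0$ and $V_\sigma p=p$. For $q\ne\sigma$, the point $V_qp$ differs from $p$ only by a decrease of $\Delta$ in $z_\sigma$. So $p\in\Gamma$, and $Sp$ consists of two points at distance $\Delta$.

*The lower bound.* Say that $x\in C$ reveals $\sigma$ if $y_\sigma>a/2$ or $z_\sigma>R/4$. Each point reveals at most $R^2/(9\varepsilon^2)$ of the $b^n$ leaves.

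If $x$ does not reveal $\sigma$, then $s=0$ and $\xi'=3\varepsilon$, so $Sx$ is given by a formula that does not involve $\sigma$. Such a point is not an $\varepsilon$-solution, because $|\xi|\le\varepsilon$ implies $d(x,Sx)\ge2\varepsilon$. The argument of Step 3 in Theorem 4.6 now gives
$$N+1\ge\frac{9\varepsilon^2}{2R^2}\,b^n,$$
which proves the claim. □

## 7. Conclusion

For finding $\varepsilon$-solutions of (1.1)–(1.3) at dimension-independent polynomial cost, with $\ell$ fixed and finite, the endpoint condition can be relaxed to a defect of $\Delta_\ell$. It cannot be relaxed to any fixed larger multiple of $\Delta_\ell$.

Our proof of the sharp constant uses a number of mappings of order $R^2/\varepsilon^2$. For one mapping, we determined only the order $\varepsilon^2/R$ of the threshold, and only for polynomially large $\ell$. We have not settled the case of one mapping with a fixed number of values, or the borderline case $\kappa=1$, $\ell=\infty$.
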